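# Constrained Pricing under Finite Mixtures of Logit: A Short Proof by Revenue Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pham and Mai (2026) give an approximation scheme for pricing $m$ products under linear constraints when demand is a mixture of $T$ logit models. Their analysis passes through a bilinear reformulation, McCormick error estimates and a spatial branch-and-bound (B&B) tree. We obtain the same complexity from a single rounding step. Requiring each segment to reach a given revenue is a convex condition, so it suffices to try all revenue targets on a grid. This takes $O(\varepsilon^{-T})$ convex programs, with a constant that depends only on $T$ and the largest price. The same convex condition, together with a bound on the depth of the tree, proves their theorem for their own B&B algorithm, with inexact node solves. We also show that the node count of that algorithm can grow with $m$, and that a small change removes this growth.

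**Notation:** Vectors are in boldface and are compared coordinatewise. We write $[m]=\{1,\dots,m\}$, and read $\log(1/\varepsilon)$ as being at least $1$.

## 1 Introduction

### 1.1 Motivation

Under a finite mixture of logit (FMNL) models, expected revenue is a sum of ratios and can have several local maxima. The main result of Pham and Mai (2026, Theorem 1) is that constrained pricing is nevertheless tractable for a fixed number $T$ of segments. With $m$ products, $K$ linear constraints and $n=m+K$, their B&B algorithm returns an $\varepsilon$-optimal price vector in time

$$
\underbrace{O\big(\varepsilon^{-T}\big)}_{\text{convex programs}}\times\underbrace{O\big(n^3\sqrt m\,\log(1/\varepsilon)\big)}_{\text{cost of each}}. \tag{1}
$$

Their proof estimates the gap of a McCormick envelope and transfers it to the objective. It then derives a two-dimensional grid size for each segment and multiplies these sizes to estimate the tree. We show that (1) has a more direct explanation.

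### 1.2 Technical Contributions

- *The complexity bound by rounding.* Theorem 1 attains (1) by rounding the $T$ segment revenues of an optimal solution. The proof takes a few lines and involves no bilinear terms, envelopes or search tree. The number of convex programs does not depend on $m$, $K$ or the utilities.

- *The theorem for the original algorithm.* Theorem 2 is the theorem of Pham and Mai for their relaxation and branching rule, with an explicit node count. We keep their observation that a bisection halves an area, but apply it along a single path of the tree. No product of grids is needed, and correctness follows from the inequality already used for Theorem 1.

- *The size of the constant.* Their proof absorbs the area of the root box into $O(\varepsilon^{-T})$. This constant cannot be made independent of $m$, since their rule can generate $\Omega(\sqrt m)$ nodes for $T=1$ and fixed $\varepsilon$ (Proposition 3). Remark 2 gives a B&B rule whose count is independent of $m$. Neither fact is needed for the two theorems.

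We use no result of Pham and Mai as an ingredient. Like them, we rely on standard interior-point theory for the cost of one convex program.

### 1.3 Literature Review

Hanson and Martin (1996) showed that logit profit functions need not be concave in prices. Li et al. (2019) wrote the FMNL profit as a weighted sum of quasiconcave functions. For unconstrained prices, van de Geer and den Boer (2022) obtained an approximation scheme by conditioning on the no-purchase probabilities of the segments. Zhu et al. (2026) study prices restricted to finite ladders, a variant that is NP-hard with two segments.

The closest work is Pham and Mai (2026). The change of variables in Section 3.1 and the algorithm in Section 4 are theirs. That algorithm uses the envelopes of McCormick (1976). B&B methods for sums of ratios that branch in a space of low dimension are older; see Benson (2002).

The rounding idea is also known. Writing a bound on a ratio as a bound on a difference is the device of Dinkelbach (1967). Testing a grid of targets is how Papadimitriou and Yannakakis (2000) construct approximate Pareto sets. Depetrini and Locatelli (2011) and Mittal and Schulz (2013) give schemes of this type for a fixed number of linear ratios over a polytope. Our contribution is to observe that this idea yields (1) directly, and to give a short, complete analysis of the B&B algorithm.

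### 1.4 Managerial Insights

The list of candidate prices built in Theorem 1 does not depend on the segment shares. A firm can compute it once and, whenever the shares are re-estimated, choose an $\varepsilon$-optimal price vector from the same list.

**Paper Outline:** Section 2 states the problem. Section 3 derives (1) by rounding, and Section 4 treats the B&B algorithm. Section 5 gives closing comments. All proofs are in the appendix.

## 2 Problem Formulations

### 2.1 Model Setup

Segment $t\in[T]$ has share $d_t>0$, with $\sum_t d_t=1$. Its utility for product $i\in[m]$ is $a_{ti}-b_ip_i$, where $b_i>0$. The segment revenues and the total revenue are

$$
R_t(\mathbf p)=\frac{\sum_i p_i\,e^{a_{ti}-b_ip_i}}{1+\sum_i e^{a_{ti}-b_ip_i}},\qquad R(\mathbf p)=\sum_t d_tR_t(\mathbf p).
$$

### 2.2 Constrained Price Optimization Problem

We maximize $R$ over the nonempty set

$$
\mathcal P=\Big\{\mathbf p:\ \mathbf L\le\mathbf p\le\mathbf U,\ \ \sum_i\alpha_{ki}p_i\le\beta_k\ \ \forall k\in[K]\Big\},\qquad \alpha_{ki}\ge0 .
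$$

Prices are nonnegative ($\mathbf L\ge\mathbf 0$), as the reformulation of Pham and Mai also requires. Fix a maximizer $\mathbf p^\star$ and put $\mathrm{OPT}=R(\mathbf p^\star)$. A vector $\mathbf p\in\mathcal P$ is *$\varepsilon$-optimal* if $R(\mathbf p)\ge\mathrm{OPT}-\varepsilon$. With $\bar U=\max_iU_i$, we have $0\le R_t\le\bar U$ on $\mathcal P$.

Call product $i$ *fixed* if $L_i=U_i$, or if $\alpha_{ki}>0$ for some constraint $k$ that is tight at $\mathbf L$. Such a product has price $L_i$ throughout $\mathcal P$. The other products are *free*, and we may assume that there is at least one. Let $\eta>0$ be the largest amount by which all free prices can be raised together from $\mathbf L$ within $\mathcal P$. Define

$$
\gamma=\min\Big\{\frac14,\ \frac{\eta}{2\bar U},\ \frac1{1+\bar U},\ \min_i\big(1-e^{-b_i\eta/2}\big)\Big\},\qquad H=(1+\bar U)\Big(1+\max_t\sum_ie^{a_{ti}}\Big).
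$$

Time is measured in real arithmetic operations, including $\exp$ and $\ln$. As in Pham and Mai, $T$ is fixed and $O(\cdot)$ suppresses the magnitudes of the data. For us these are only $\bar U$, $\max a_{ti}$ and $1/\gamma$. In particular, $H=O(m)$.

## 3 PTAS via Revenue Targets

### 3.1 Convex Reformulation

Let $\mathcal X$ be the set of all $\mathbf x=(\mathbf q,\mathbf u,\mathbf w)$ such that

$$
\mathbf q\in\mathcal P,\qquad e^{-b_iq_i}\le u_i\le e^{-b_iL_i},\qquad -1\le w_i\le-\frac{u_i\ln u_i}{b_i}\qquad\forall i\in[m]. \tag{2}
$$

This set is convex, because $e^{-q}$ and $u\ln u$ are convex. Each $\mathbf p\in\mathcal P$ has a *lift* in $\mathcal X$, given by $(q_i,u_i,w_i)=(p_i,\,e^{-b_ip_i},\,p_ie^{-b_ip_i})$. The three coordinates of a fixed product are the same in every lift, and we hold them constant at those values.

Define the affine functions

$$
Y_t(\mathbf x)=\sum_ie^{a_{ti}}w_i,\qquad Z_t(\mathbf x)=1+\sum_ie^{a_{ti}}u_i .
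$$

At the lift of $\mathbf p$ we have $Y_t/Z_t=R_t(\mathbf p)$. In the other direction, each $\mathbf x\in\mathcal X$ determines prices $p_i(\mathbf x)=-(\ln u_i)/b_i$, and one affine inequality certifies that these prices nearly meet a revenue target $\theta$.

**Proposition 1.** *Let $\mathbf x\in\mathcal X$. Then $\mathbf p(\mathbf x)\in\mathcal P$, and for all $t\in[T]$, $\theta\in\mathbb R$ and $\kappa\ge0$,*

$$
Y_t(\mathbf x)-\theta Z_t(\mathbf x)\ge-\kappa\quad\Longrightarrow\quad R_t(\mathbf p(\mathbf x))\ge\theta-\kappa .
$$

Every convex program in this paper maximizes a minimum of affine functions over a fixed set. The next statement is the usual interior-point bound for such programs. The tetrahedron

$$
\Delta=\big\{(\lambda,\mu,\omega):\ \max(0,\lambda+\mu-1)\le\omega\le\min(\lambda,\mu)\big\}\subset[0,1]^3
$$

is needed only in Section 4.

**Proposition 2.** *Let $\mathcal S$ be $\mathcal X$ or $\mathcal X\times\Delta^T$. Let $f$ be the minimum of at most $2T+1$ affine functions, each of absolute value at most $F$ on $\mathcal S$, and let $0<\delta\le F$. A point of $\mathcal S$ with $f\ge\max_{\mathcal S}f-\delta$ can be found in time*

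$$
O\Big(n^{2.81}\sqrt m\,\log\frac{nF}{\gamma\delta}\Big).
$$

*This is $O(n^3\sqrt m\log(1/\varepsilon))$ when $F/\delta$ is bounded by a polynomial in $n$ and $1/\varepsilon$.*

### 3.2 Complexity Analysis

**The target scheme.** Let $\Theta$ be the set of points of $[0,\bar U]^T$ whose coordinates are multiples of $\varepsilon/2$. For each $\boldsymbol\theta\in\Theta$, compute a point $\mathbf x_{\boldsymbol\theta}$ that solves

$$
\max_{\mathbf x\in\mathcal X}\ \min_{t\in[T]}\ \big\{Y_t(\mathbf x)-\theta_tZ_t(\mathbf x)\big\} \tag{3}
$$

to within $\varepsilon/2$. Among the vectors $\mathbf p(\mathbf x_{\boldsymbol\theta})$, return one with the largest revenue.

**Theorem 1 (Complexity of the target scheme).** *For every $\varepsilon\in(0,1)$, the target scheme returns an $\varepsilon$-optimal price vector. It solves at most $(1+2\bar U/\varepsilon)^T$ convex programs, each in time $O(n^3\sqrt m\log(1/\varepsilon))$. For $K=O(m)$, the total is $O(\varepsilon^{-T}m^{3.5}\log(1/\varepsilon))$.*

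The proof (Appendix A.3) looks at one grid point, obtained by rounding the optimal segment revenues down. These targets are attainable, so the solver nearly attains them.

**Remark 1 (Bisection on the last target).** Call $\boldsymbol\theta$ *accepted* if the computed value of (3) is at least $-\varepsilon/2$. The proof shows that every grid point below $(R_t(\mathbf p^\star))_t$ is accepted. For each choice of the first $T-1$ targets, run a binary search on the last, moving up after acceptance and down after rejection. When the first $T-1$ targets are the rounded optimal ones, the search ends at an accepted target no smaller than the rounded value of $R_T(\mathbf p^\star)$. By Proposition 1, $O(\varepsilon^{-(T-1)}\log(1/\varepsilon))$ programs therefore suffice.

## 4 The B&B Algorithm of Pham and Mai

### 4.1 Node Relaxation

A node consists of one rectangle $B_t=[\underline\theta_t,\overline\theta_t]\times[\underline z_t,\overline z_t]$ for each segment. The root rectangles may be any rectangles in $[0,H]\times[1,H]$ that contain $(Y_t/Z_t,\,Z_t)$ at every lift. We denote their areas by $A_t$. Interval arithmetic gives one such choice, and $[0,\bar U]\times[1,H]$ is another.

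The McCormick envelope of $B_t$ is the convex hull of the graph of $y=\theta z$ over $B_t$. If the sides of $B_t$ have lengths $h_t$ and $\ell_t$, this envelope is the image of $\Delta$ under the affine map

$$
\theta_t=\underline\theta_t+h_t\lambda,\qquad z_t=\underline z_t+\ell_t\mu,\qquad y_t=\underline\theta_t\underline z_t+\underline z_th_t\lambda+\underline\theta_t\ell_t\mu+h_t\ell_t\omega .
$$

The four inequalities defining $\Delta$ are McCormick's four inequalities in these coordinates. Since $\omega$ and $\lambda\mu$ both lie in $[0,\mu]$, the *violation* of segment $t$ satisfies

$$
|y_t-\theta_tz_t|=h_t\ell_t\,|\omega-\lambda\mu|\le h_t\ell_t\mu\le\operatorname{area}(B_t). \tag{4}
$$

The node relaxation maximizes $\sum_td_t\theta_t$ over $\mathbf x\in\mathcal X$ and points $(\theta_t,z_t,y_t)$ of the envelopes, subject to

$$
y_t\le Y_t(\mathbf x),\qquad z_t\ge Z_t(\mathbf x)\qquad\forall t\in[T]. \tag{5}
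$$

This is the exponential cone relaxation of Pham and Mai, whose variables are $v_i=-b_iq_i$ and $s_i=-b_iw_i$. Our extra restrictions on $\mathbf w$ have no effect, because $w_i$ can always be raised to its upper bound in (2).

To *solve a node to accuracy $\delta$* means to do one of two things:

- report, correctly, that the relaxation is infeasible; or
- return a point that violates (5) by at most $\delta$, meets the other constraints exactly, and has objective at least that of every feasible point minus $\delta$.

The objective value of the returned point is the *key* of the node.

### 4.2 Branching, Bounding and Pruning

**Algorithm 1 (Pham and Mai).** Each node is solved to accuracy $\delta=\varepsilon/(2H+4)$ when it is created, and joins a queue unless it is reported infeasible. Create the root, and repeat the following while the queue is nonempty.

1. Remove a node with the largest key. If this key is at most the revenue of the incumbent, discard the node and begin the next iteration.
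2. Make $\mathbf p(\mathbf x)$ the incumbent if there is none yet or if it has higher revenue.
3. If every violation is at most $\varepsilon/2$, stop.
4. Otherwise, take a segment $t$ with the largest violation and create two children by bisecting the longer side of $B_t$.

The output is the incumbent.

As in their proof, half of the tolerance is reserved for the solver. One printed formula needs correction. Pham and Mai initialize $\theta_t$ in $[\underline y_t/\underline z_t,\ \overline y_t/\overline z_t]$, where $\underline y_t$ and $\overline y_t$ bound the numerator of $R_t$. The numerator is nonnegative, so the two denominators must be exchanged for the interval to be valid.

### 4.3 Complexity Discussion

**Theorem 2 (Complexity of B&B; Pham and Mai, 2026, Theorem 1).** *For every $\varepsilon\in(0,1)$, Algorithm 1 terminates and returns an $\varepsilon$-optimal price vector. It creates fewer than*

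$$
2\prod_{t\in[T]}\max\{1,\,4A_t/\varepsilon\}
$$

*nodes, each at cost $O(n^3\sqrt m\log(1/\varepsilon))$. Thus (1) holds, with the constant in the node count determined by the root areas. For $K=O(m)$ it reads $O(\varepsilon^{-T}m^{3.5}\log(1/\varepsilon))$, with the same constant. Since $A_t\le H^2$, the time is polynomial in $m$, $K$ and $1/\varepsilon$ for fixed $T$.*

By (4), a rectangle is bisected only while its area exceeds $\varepsilon/2$. This bounds the depth of the tree, and hence its size. At the stopping node, Proposition 1 turns the key into actual revenue. The details are in Appendix A.4.

The node count in the proof of Pham and Mai also carries the root areas, and these may grow with $m$. For their branching rule, some growth does occur.

**Proposition 3.** *There are instances with $T=1$, $K=0$, $a_{1i}=0$, $b_i=1$, $\bar U=2$ and arbitrarily large $m$ on which Algorithm 1, with exact node solves and the interval-arithmetic root, creates $\Omega(\sqrt m)$ nodes for every $\varepsilon\in(0,1)$.*

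**Remark 2 (A node count independent of $m$).** Start from $[0,\bar U]\times[1,H]$, measure the violation by $|y_t-\theta_tz_t|/z_t$, and always bisect the $\theta$-side. Since $\ell_t\mu\le z_t$, inequality (4) bounds the new violation by $h_t$. The proof of Theorem 2 then applies with $h_t$ in place of the area. This B&B algorithm returns an $\varepsilon$-optimal solution after fewer than $2\max\{1,4\bar U/\varepsilon\}^T$ nodes.

## 5 Conclusion

Constrained FMNL pricing is tractable for fixed $T$ because the objective is a weighted sum of $T$ bounded quantities, and a lower bound on each is a convex constraint. Rounding these quantities gives the complexity bound of Pham and Mai. Adding a depth bound gives their theorem for B&B. Both arguments use price sensitivities that are common to all segments and nonnegative constraint coefficients, as the original theorem does.

# Appendix

## A Missing Proofs

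### A.1 Proof of Proposition 1

By (2), $\mathbf L\le\mathbf p(\mathbf x)\le\mathbf q$. Since $\mathbf q\in\mathcal P$ and all $\alpha_{ki}\ge0$, we get $\mathbf p(\mathbf x)\in\mathcal P$.

The denominator of $R_t(\mathbf p(\mathbf x))$ is $Z_t(\mathbf x)\ge1$. Its numerator is at least $Y_t(\mathbf x)$, because $w_i\le p_i(\mathbf x)u_i$. Hence

$$
R_t(\mathbf p(\mathbf x))\ge \frac{Y_t(\mathbf x)}{Z_t(\mathbf x)}\ge\theta-\frac{\kappa}{Z_t(\mathbf x)}\ge\theta-\kappa.\qquad\blacksquare
$$

### A.2 Proof of Proposition 2

We use two textbook facts.

- *Barrier method* (Renegar, 2001, §2.4). Let $D$ be a compact convex set whose interior has a $\nu$-self-concordant barrier. Let $\mathbf c$ be an interior point and $\sigma\in(0,1]$, with $\mathbf c-\sigma(\mathbf s-\mathbf c)\in D$ for all $\mathbf s\in D$. For $\xi\in(0,1)$, the barrier method started at $\mathbf c$ maximizes a linear function over $D$ to within $\xi$ times its range in $O(\sqrt\nu\log(\nu/(\sigma\xi)))$ Newton steps.
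- *Barriers* (Nesterov, 2004, §§4.2–4.3). A half-space has a logarithmic barrier with parameter $1$. For $\psi(u)=-\ln u$ or $\psi(u)=u\ln u$, the set $\{s\ge\psi(u)\}$ has the barrier $-\ln(s-\psi(u))-\ln u$, with parameter $2$. Parameters add under intersection and are preserved by affine substitution.

We maximize $\tau$ over $D=\{(\mathbf s,\tau):\mathbf s\in\mathcal S,\ -2F\le\tau\le f(\mathbf s)\}$, with $\xi=\delta/(3F)$. This set has $O(m)$ variables and a barrier with $\nu=O(n)$. It contains the first of the following boxes and is contained in the second, where $i$ ranges over the free products.

| variable | inner box | outer box |
|---|---|---|
| $q_i$ | $[L_i+\eta/2,\ L_i+\eta]$ | $[0,\bar U]$ |
| $u_i$ | $[e^{-b_i(L_i+\eta/2)},\ e^{-b_iL_i}]$ | $[0,e^{-b_iL_i}]$ |
| $w_i$ | $[-1,0]$ | $[-1,\bar U]$ |
| $(\lambda,\mu,\omega)$ | $[\frac14,\frac12]^2\times[0,\frac14]$ | $[0,1]^3$ |
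| $\tau$ | $[-2F,-F]$ | $[-2F,F]$ |

Each inner side is at least $\gamma$ times the corresponding outer side. The center of the inner box is therefore a valid starting point with $\sigma=\gamma/2$, and $O(\sqrt n\log(nF/(\gamma\delta)))$ steps suffice.

A step forms the Hessian, by multiplying an $O(m)\times O(n)$ matrix with an $O(n)\times O(m)$ matrix, and solves a positive definite system of order $O(m)$. By Strassen (1969), a square product or such a system costs $O(m^{2.81})$, so a step costs $O(nm^{1.81})$. Finally, $n^{1.5}m^{1.81}\le n^{2.81}\sqrt m$ and $n^{2.81}\log n=O(n^3)$. $\blacksquare$

Fast multiplication serves only to absorb the factor $\log n$. Ordinary elimination gives $O(n^3\sqrt m\log(n/\varepsilon))$.

### A.3 Proof of Theorem 1

Round each $R_t(\mathbf p^\star)$ down to a multiple $\theta_t$ of $\varepsilon/2$, so that $\boldsymbol\theta\in\Theta$. At the lift of $\mathbf p^\star$, the objective of (3) is nonnegative. At $\mathbf x_{\boldsymbol\theta}$ it is therefore at least $-\varepsilon/2$. By Proposition 1, all candidates are feasible, and

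$$
R_t(\mathbf p(\mathbf x_{\boldsymbol\theta}))\ \ge\ \theta_t-\varepsilon/2\ \ge\ R_t(\mathbf p^\star)-\varepsilon\qquad\forall t\in[T].
$$

Averaging with the weights $d_t$ gives $R(\mathbf p(\mathbf x_{\boldsymbol\theta}))\ge\mathrm{OPT}-\varepsilon$. The grid has at most $(1+2\bar U/\varepsilon)^T$ points, and Proposition 2 applies to (3) with $F=2H$ and $\delta=\varepsilon/2$. $\blacksquare$

### A.4 Proof of Theorem 2

**(i) Number of nodes.** Consider a path from the root on which segment $t$ is bisected $k_t$ times. If $k_t\ge1$, the last of these bisections is applied to a rectangle of area $A_t2^{1-k_t}$, and this area exceeds $\varepsilon/2$ by (4). Hence $2^{k_t}\le\max\{1,4A_t/\varepsilon\}$ in all cases. The length $k=\sum_tk_t$ of the path thus satisfies

$$
2^k\le\prod_t\max\{1,4A_t/\varepsilon\}.
$$

A binary tree of depth $k$ has fewer than $2^{k+1}$ nodes. This gives the count, and termination.

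**(ii) Accuracy.** The leaves of the final tree cover the root box. Some leaf therefore contains the point $(Y_t/Z_t,Z_t)_{t\in[T]}$ evaluated at the lift of $\mathbf p^\star$. Its relaxation has a feasible point of value $\mathrm{OPT}$, so it joined the queue with key at least $\mathrm{OPT}-\delta$. If it was discarded, the incumbent has at least this revenue and we are done.

Otherwise the algorithm stopped in Step 3. Since the largest key is removed first, the stopping node has $\sum_td_t\theta_t\ge\mathrm{OPT}-\delta$. Put $\theta'_t=\max\{0,\theta_t-\varepsilon/2\}$. The stopping test, with $z_t\ge1$ and $y_t\ge0$, gives $\theta'_tz_t\le y_t$. Consequently,

$$
\theta'_tZ_t(\mathbf x)\le\theta'_t(z_t+\delta)\le y_t+H\delta\le Y_t(\mathbf x)+(H+1)\delta .
$$

By Proposition 1, the candidate considered in Step 2 satisfies

$$
R(\mathbf p(\mathbf x))\ge\sum_td_t\theta'_t-(H+1)\delta\ge\mathrm{OPT}-\frac\varepsilon2-(H+2)\delta=\mathrm{OPT}-\varepsilon .
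$$

Every incumbent lies in $\mathcal P$, again by Proposition 1.

**(iii) Cost of a node.** Let $\rho=\max_t\max\{0,\ y_t-Y_t(\mathbf x),\ Z_t(\mathbf x)-z_t\}$ and $M=(H+\delta)/\delta$. Apply Proposition 2 on $\mathcal X\times\Delta^T$ to

$$
f=\sum_td_t\theta_t-M\rho ,
$$

which is a minimum of $2T+1$ affine functions. We may take $F=H+M(H^2+H)$, so the cost is $O(n^3\sqrt m\log(1/\varepsilon))$. This dominates the cost of evaluating $R$ and of the heap operations on the queue.

If the relaxation is feasible, its value $V$ is nonnegative and the returned point has $f\ge V-\delta$. Then $\sum_td_t\theta_t\ge V-\delta$, and $M\rho\le H+\delta$ gives $\rho\le\delta$. So we solve the node to accuracy $\delta$ by returning the point when $\rho\le\delta$ and reporting infeasibility otherwise. $\blacksquare$

### A.5 Proof of Proposition 3

**(i) The instance.** Let $m=2k-1$ with $k$ large. Fix $k-1$ prices at $0$, and let the other $k$ range over $[0,2]$. Then

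$$
R(\mathbf p)=\frac{\sum_{i\le k}p_ie^{-p_i}}{\sum_{i\le k}(1+e^{-p_i})}
$$

is a weighted average of the numbers $g(p_i)$, where $g(p)=p/(1+e^p)$. Hence $\mathrm{OPT}=\max_{[0,2]}g$. Since $g'(0)>0>g'(2)$, the maximum is attained at an interior point $p^\circ$.

The root is $[0,h]\times[k(1+e^{-2}),\,2k]$, where $h=e^{-1}/(1+e^{-2})>\mathrm{OPT}$. Put $z^\circ=k(1+e^{-p^\circ})$. Every $z$ with $|z-z^\circ|\le\sqrt k$ is the denominator at a common price $p=p^\circ+O(k^{-1/2})$ of the free products. As $g'(p^\circ)=0$, this price has $g(p)\ge\mathrm{OPT}-C/k$ for an absolute constant $C$.

**(ii) Many nodes have large keys.** Let $c=\frac14\min\{\mathrm{OPT},\,h-\mathrm{OPT}\}$ and $\ell_0=\max\{h,\,2(C+2)/c\}$. Repeated halving cuts the $z$-range into intervals of a common length $\ell\in[\ell_0,2\ell_0)$. Among them, $\Omega(\sqrt k)$ intervals $I$ have a midpoint $z$ within $\sqrt k$ of $z^\circ$. For each of these, take the price $p$ from (i) and set

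$$
y=g(p)\,z,\qquad\theta=g(p)+\frac{c\ell}{z}\ \ge\ \mathrm{OPT}+\frac2k .
$$

For large $k$ we have $2c\le\theta\le h-2c$. Therefore

$$
(\lambda,\mu,\omega)=\Big(\frac\theta h,\ \frac12,\ \frac{\theta-2c}{2h}\Big)\in\Delta ,
$$

and this point represents $(\theta,z,y)$ in the envelope of $[0,h]\times I$. With the lift of the price vector, it satisfies (5). So $[0,h]\times I$, and every rectangle containing it, has relaxation value at least $\mathrm{OPT}+2/k$.

**(iii) All of them are created.** A node with such a key is never discarded. A node that passes the stopping test has key

$$
\theta\le \frac yz+\frac{\varepsilon}{2z}\le\mathrm{OPT}+\frac1k,
$$

because $y\le Y_1\le\mathrm{OPT}\cdot Z_1\le\mathrm{OPT}\cdot z$ and $z\ge k$. Hence every created node with key at least $\mathrm{OPT}+2/k$ is bisected before the algorithm stops. The $z$-side is the one bisected as long as it is longer than $h$. By induction from the root, all $\Omega(\sqrt k)=\Omega(\sqrt m)$ rectangles $[0,h]\times I$ are created. $\blacksquare$
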